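# FINITE ALGORITHMS FOR SIMULTANEOUS BAND REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized total least squares calls for an orthogonal reduction of a coefficient matrix $A$ and a regularization matrix $L$ to band form with a common right factor. We study how much of such a reduction can be computed in finitely many steps. Our main tool is a general theorem on condensed forms. If $n$ is an odd prime power, any staircase or lower-left rank structure that arithmetic and square roots can produce for all tuples of Hermitian $n\times n$ matrices can also be produced from an arbitrarily prescribed starting vector. For these $n$, no such algorithm creates more staircase zeros than Hessenberg reduction does.

Now let $L$ be a difference operator of fixed order, and let $A$ be reduced to a fixed bandwidth $k$. We show that the largest number of outer diagonals that can always be removed from $L$ is $\sqrt{2kn}+O(1)$. For finite algorithms it is $\sqrt{2(k-1)n}+O(1)$. The latter upper bound holds for complex data and odd prime powers $n$; when $k=1$, it holds for real data and all $n\ge5$. We also give a finite $O(n^3)$ algorithm that reduces both matrices to bandwidth $\lceil 2(n+1)/5\rceil$.

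**Key words.** total least squares, regularization, bidiagonalization, condensed forms, finite algorithms

**AMS subject classifications.** 65F20, 65F30, 15A21, 68Q17

## 1. Introduction.

The regularized total least squares method of Golub, Hansen, and O'Leary [11] requires the solution of

$$(A^*A+\lambda_I I+\lambda_LL^*L)\,x=A^*b \tag{1}$$

for many pairs $(\lambda_I,\lambda_L)$. Here $A$ and $L$ have $n$ columns. Since (1) contains the identity matrix, it is natural to simplify it by a unitary change of variables, that is, to compute

$$B=H^*AK,\qquad C=J^*LK, \tag{2}$$

with $H,J,K$ unitary and $B,C$ banded. For real data, unitary will always mean real orthogonal. We say that a matrix has *width* $k$ if its nonzero entries lie on $k+1$ consecutive diagonals.

The algorithm in [11, section 3] begins with a sequence of Givens rotations that is meant to make $B$ bidiagonal while keeping $C$ banded. We shall see that no such procedure exists for general $A$. This leads to the question of what a finite procedure can achieve. For a single matrix the answer is classical: Hessenberg form is computable, and triangular form is excluded by the theorem of Abel and Ruffini. For a pair, that argument does not apply directly, because a band form need not reveal any eigenvalue.

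Earlier work on simultaneous unitary reduction is mostly concerned with existence. Pati [15] showed that every complex $4\times4$ matrix, or equivalently every Hermitian pair of that order, can be tridiagonalized; see also [6]. An and Đoković [2] give a parameter count that is necessary, and a cohomological condition that is sufficient, for a zero pattern to be attainable. Finite reductions have been studied for normal matrices [7], and nonorthogonal congruences can tridiagonalize a symmetric pair [9]. For Hamiltonian matrices, Ammar and Mehrmann [1] traced the difficulty of a structured reduction to nonlinear conditions on its starting vector. Later solvers for (1), such as [4] and [16], are iterative and do not use (2).

Our first result, Theorem 2.1, says that when $n$ is an odd prime power, a finite algorithm for Hermitian matrices cannot reach a staircase form that requires a special starting vector. It therefore forfeits $n-1$ of the available parameters. The theorem applies to any number of matrices and to rank structures as well as zeros.

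For narrow bands, this loss is essentially the only one. Fix $L$, and let $\mu$ be the largest multiplicity of an eigenvalue of $L^*L$. For a difference operator of order $d$ we have $\mu\le d$, since an eigenvector is determined by its first $d$ entries. Let $c_{\rm all}$ be the largest $c$ such that (2) exists for every $A$ with widths $k\ge1$ and $n-1-c$. Let $c_{\rm fin}$ be the largest $c$ for which a finite algorithm, possibly tailored to $L$, computes such a reduction. We prove that

$$\lfloor\sqrt{2kn}\rfloor-2k\ \le\ c_{\rm all}\ \le\ \sqrt{2kn}+2\mu, \tag{3}$$

$$\lfloor\sqrt{2(k-1)n}\rfloor-2k\ \le\ c_{\rm fin}\ \le\ \sqrt{2(k-1)n}+2\mu+(n-q), \tag{4}$$

where $q$ is any odd prime power not exceeding $n$. The upper bound in (4) is for complex data. The other three bounds hold for real and complex data alike. For $k=1$ and every $n\ge5$ we also prove $c_{\rm fin}\le2\mu$ for real or complex data, even when radicals of all orders are allowed.

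The lower bound in (3) is attained with a single Hermitian eigendecomposition followed by $O(n^3)$ operations. Thus, for complex data, fixed $k$ and $\mu$, and odd prime powers $n$, one eigenvalue problem is worth precisely one diagonal of $B$, up to a bounded number of diagonals of $C$.

Section 2 contains the general theorem and the upper bounds. The algorithms are given in section 3, and section 4 compares the bounds in an example.

## 2. The starting vector theorem.

A *finite algorithm* works in exact arithmetic and stops on every input. It may use finitely many constants, the four arithmetic operations, complex conjugation, sign tests, and square roots. This covers eliminations by Givens and Householder transformations, the Lanczos and Arnoldi processes, and arbitrary pivoting. We place no bound on the number of steps. More generally, an algorithm *of degree less than $p$* may extract roots of any polynomial of degree less than $p$.

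Let $\mathcal M$ be the space of $r$-tuples of complex $n\times n$ matrices. A *flag form* is a Zariski closed set $\mathcal C\subseteq\mathcal M$ that is invariant under simultaneous similarity by nonsingular upper triangular matrices. Examples are obtained by prescribing a staircase of zeros in the lower-left corner of each matrix, or by bounding the ranks of lower-left blocks. Whether $K^{-1}XK$ lies in $\mathcal C$ depends only on the flag $V_1\subset\dots\subset V_n$, where $V_j$ is the span of the first $j$ columns of $K$. We write $\Delta(x)=x(x+1)/2$ for integers $x\ge0$, and $\Delta(x)=0$ for $x<0$.

Let $X$ be a tuple whose entries are indeterminates. We call $\mathcal C$ *$p$-reachable* if $K^{-1}XK\in\mathcal C$ for some $K$ whose entries lie in a finite tower of extensions of $\mathbb C(X)$, each of degree less than $p$.

Suppose that an algorithm of degree less than $p$ carries every tuple in some nonempty open set of Hermitian tuples into $\mathcal C$ by a similarity. Then $\mathcal C$ is $p$-reachable. To see this, let $\Bbbk\subset\mathbb C$ be a countable field, closed under conjugation, that contains $\sqrt{-1}$, the constants of the algorithm, and the coefficients of equations for $\mathcal C$. Run the algorithm on a tuple whose real coordinates are algebraically independent over $\Bbbk$. The $rn^2$ matrix entries are then algebraically independent as well. The output lies in a tower over the field they generate, obtained by adjoining each extracted root and its conjugate. Replace the entries by indeterminates and extend the constants to $\mathbb C$. This does not increase the degree of any step, and it preserves the relation $K^{-1}XK\in\mathcal C$, which involves no conjugation. The same argument applies to an open set of general real or complex tuples.

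**THEOREM 2.1.** *Let $n$ be a power of a prime $p$, and let $\mathcal C$ be a $p$-reachable flag form. Then for every $X\in\mathcal M$ and every unit vector $v\in\mathbb C^n$ there is a unitary matrix $K$ such that*

$$Ke_1=v,\qquad K^*XK\in\mathcal C .$$

*Moreover,*

$$\operatorname{codim}\mathcal C\le \Delta(n-2)=\tfrac12(n-1)(n-2). \tag{5}$$

*Proof.* Let $P=\mathbb P^{n-1}(\mathbb C)$, and let $\mathcal Z\subseteq\mathcal M\times P$ be the set of pairs $(X,[Ke_1])$ with $K^{-1}XK\in\mathcal C$. This set is Zariski closed because the flag variety is projective. It is invariant under the group $G=PU(n)$, acting by $(X,[v])\mapsto(gXg^{-1},[gv])$. We show that $\mathcal Z=\mathcal M\times P$.

By hypothesis, the generic fiber of $\mathcal Z\to\mathcal M$ has a point whose degree $\delta$ is prime to $p$. Its closure is an irreducible subvariety $\Sigma\subseteq\mathcal Z$ whose projection $\pi:\Sigma\to\mathcal M$ is proper and generically $\delta$-to-one. The action defines a proper map

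$$\alpha:G\times\Sigma\longrightarrow\mathcal M\times P$$

with image in $\mathcal Z$. It suffices to prove that $\alpha$ is onto.

We use cohomology with coefficients in $\mathbb F_p$. Put $D=rn^2$, let $u$ generate the compactly supported group $H_c^{2D}(\mathcal M)$, and let $h\in H^2(P)$ be the Chern class of the tautological line bundle. Then $uh^{n-1}$ generates the top compactly supported cohomology of the connected manifold $\mathcal M\times P$. It can be represented with support in any open ball. The image of $\alpha$ is closed, so if $\alpha$ were not onto we would have $\alpha^*(uh^{n-1})=0$.

Let $\tau\in H^2(G)$ be the Chern class of the line bundle with fiber $\mathbb Cg$ at $[g]$. The isomorphism $g\otimes v\mapsto gv$ gives $\alpha^*h=\tau+h$. Since $H^*_c(\mathcal M)$ is concentrated in degree $2D$ and $G$ is connected, the action on $\mathcal M$ pulls $u$ back to $1\times u$. Hence $\alpha^*u=1\times\pi^*u$. Also $h\,\pi^*u=0$, because $\Sigma$ has real dimension $2D$. Therefore

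$$\alpha^*(uh^{n-1})=\tau^{n-1}\times\pi^*u . \tag{6}$$

The class $\pi^*u$ is $\delta$ times a generator of $H_c^{2D}(\Sigma)$, so it is nonzero. By Baum and Browder [3], $\tau^j\ne0$ in $H^*(PU(n);\mathbb F_p)$ precisely when $j$ is less than the largest power of $p$ dividing $n$. Thus $\tau^{n-1}\ne0$, and (6) is nonzero by the Künneth formula. This proves that $\alpha$ is onto. Orthonormalizing a basis adapted to the flag gives the required $K$.

The variety of pairs consisting of a tuple and a flag that carries it into $\mathcal C$ has dimension $\dim\mathcal C+\Delta(n-1)$. We have shown that it maps onto $\mathcal M\times P$, which has dimension $D+n-1$. This gives (5). □

Hessenberg form has codimension $\Delta(n-2)$, so (5) is sharp. When $n$ is prime, the theorem applies even to algorithms that may solve arbitrary eigenvalue problems of order less than $n$.

The geometric fact behind the proof is a topological version of the $p$-incompressibility of Severi–Brauer varieties, due to Karpenko [13]; see also [5] and [14]. We are not aware of an earlier application of it to matrix reductions.

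The conclusion can fail for algorithms that accept only real symmetric matrices. For such a pair of odd order, the skew-symmetric matrix $XY-YX$ has a null vector, which can be computed and used as a distinguished starting vector.

We now return to (2). If $B$ has width $k$, then $K^*A^*AK$ has half-bandwidth $k$, or equivalently

$$A^*A\,V_j\subseteq V_{j+k}\qquad(1\le j\le n-k). \tag{7}$$

Conversely, if (7) holds, the Cholesky factor of $K^*A^*AK$ has width $k$ and serves as $B$. In the singular case a zero pivot gives a zero row, and a matrix with fewer than $n$ rows is first padded with zeros. The same applies to $L$. Hence we only have to construct $K$. For impossibility results it is enough to take $A$ to be the Cholesky factor of a positive definite matrix, which requires only square roots.

To treat a fixed $L$, we use the formula [10]

$$\det(zI-\Lambda-uu^T)=\prod_i(z-\lambda_i)-\sum_iu_i^2\prod_{j\ne i}(z-\lambda_j), \tag{8}$$

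where $\Lambda=\operatorname{diag}(\lambda_i)$. If $\lambda_1<\dots<\lambda_n$, it gives an affine bijection between the vectors $(u_i^2)$ and the monic polynomials of degree $n$. Every spectrum satisfying $\lambda_1<z_1<\dots<\lambda_n<z_n$ is obtained with real $u$.

**LEMMA 2.2.** *There are a unitary $Q$, real if $L$ is real, and a real diagonal $\Lambda$ with distinct entries such that $\operatorname{rank}(L^*L-Q\Lambda Q^*)\le\mu-1$.*

*Proof.* Divide an orthonormal eigenbasis of $L^*L$ into $\mu$ groups, each with distinct eigenvalues. On the span of each group except the first, add a Hermitian matrix of rank one. By (8), the new eigenvalues of that group range over an open set, so all coincidences can be avoided. □

### 2.1. The bidiagonal case.

For $k=1$, a Galois argument gives a result that covers real data and all sufficiently large orders.

**THEOREM 2.3.** *Let $n\ge5$, and let $L$ be a fixed real or complex matrix. Suppose that an algorithm computes (2) for every $A$ over the same field, with $B$ bidiagonal and $C$ of width $n-1-c$. It may use radicals of every order and roots of polynomials of degree less than $n$. Then $c\le2\mu$. If the algorithm must also accept every $L$, then $c=0$.*

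*Proof.* Enlarge $\Bbbk$ to contain the entries of $L$, $Q$, and $\Lambda$. Choose a real vector $u$ and a real polynomial $\psi$ of degree $n-1$ such that the entries of $u$ and the coefficients of $\psi$ are algebraically independent over $\Bbbk$. Put

$$Z=Q(\Lambda+uu^T)Q^*,\qquad X=\psi(Z).$$

Taking $\psi$ close to the constant $1$ makes $X$ positive definite. Let $A$ be its Cholesky factor. Note that $\operatorname{rank}(Z-L^*L)\le\mu$.

By (8), the eigenvalues $z_a$ of $Z$ and $\xi_a=\psi(z_a)$ of $X$ are $2n$ algebraically independent numbers. The characteristic polynomial of $Z$ has Galois group $S_n$ over the field generated by $\Bbbk$, the $u_i^2$, and the coefficients of $\psi$.

Now adjoin the square roots needed to form $A$, followed by the numbers produced by the algorithm. An extension of degree less than $n$ replaces the Galois group by a subgroup of index less than $n$, and a radical lies in a solvable Galois extension. The alternating group $A_n$ has no proper subgroup of index less than $n$ and no nontrivial solvable quotient. So the Galois group over the final field still contains $A_n$. The characteristic polynomial $\chi$ of $X$ is therefore irreducible over that field, and the tridiagonal matrix $K^*XK$ has no zero on its subdiagonal.

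Let $v$ and $w$ be the first and last columns of $K$. Then $w^*X^tv=0$ for $t\le n-2$, while $\gamma=w^*X^{n-1}v\ne0$. If $P_a$ is the spectral projector belonging to $\xi_a$, these Vandermonde equations give $w^*P_av=\gamma/\chi'(\xi_a)$. Hence

$$w^*X^iZX^jv=\gamma\sum_{a=1}^n\frac{z_a\,\xi_a^{\,i+j}}{\chi'(\xi_a)} . \tag{9}$$

Suppose that $c\ge2\mu+1$, and consider the matrix (9) for $0\le i,j\le\mu$. Apart from a power of $\gamma$, its determinant is a rational function of $(z,\xi)$. This function is not identically zero: setting $z_a=\chi'(\xi_a)$ for $a\le\mu+1$ and $z_a=0$ otherwise gives the square of a Vandermonde determinant. By algebraic independence, the matrix is nonsingular.

Since $K^*XK$ is unreduced, the vectors $X^jv$ and $X^iw$ with $0\le i,j\le\mu$ span the first and last $\mu+1$ columns of $K$, respectively. The lower-left block of order $\mu+1$ of $K^*ZK$ is therefore nonsingular. But $c\ge2\mu+1$ makes the same block of $K^*L^*LK$ zero. This contradicts $\operatorname{rank}(Z-L^*L)\le\mu$.

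For the last assertion, take as the second input the Cholesky factor of $Z$, and use (9) with $i=j=0$. □

For the first-difference operator, which has width one, every finite procedure that bidiagonalizes $A$ must thus on some inputs increase the width of $L$ to at least $n-3$. The preliminary reduction in [11, section 3] is consequently not available in general. The theorems in section 2 of that paper do not depend on it.

### 2.2. The general banded case.

For wider bands, we obtain the upper bounds in (3) and (4) from a parameter count and from Theorem 2.1, respectively.

**THEOREM 2.4.** *Let $L$ be fixed, and suppose that (2) exists for every $A$ with widths $k\ge1$ and $l=n-1-c$. Let $q\le n$ be a power of an odd prime $p$. Then the following relations hold.*

| Data | Method | Necessary condition |
|---|---|---|
| real or complex | arbitrary | $\Delta(n-1-k)+\Delta(c-2\mu)\le\Delta(n-1)$ |
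| complex | degree less than $p$ | $\Delta(q-1-k)+\Delta(c-2\mu-n+q)\le\Delta(q-2)$ |

*In particular, the upper bounds in (3) and (4) hold, the latter for complex data.*

*Proof.* Let $\mathcal C_n$ be the flag form consisting of the pairs $(X,Y)$ of order $n$ such that $X$ has lower bandwidth $k$ and every lower-left $i\times j$ block of $Y$ with $i+j=n-l$ has rank at most $\mu$. We claim that

$$\operatorname{codim}\mathcal C_n=\Delta(n-1-k)+\Delta(n-1-l-2\mu). \tag{10}$$

The conditions on $Y$ are void if $c\le2\mu$. Otherwise, after the rows are reversed, they are the essential rank conditions of the permutation

$$1,\dots,\mu,\ c+1-\mu,\ c-\mu,\dots,\mu+1 .$$

By Fulton [8, section 3], the essential conditions of a permutation define an irreducible variety whose codimension is its number of inversions. Here that number is $\Delta(c-2\mu)$, which proves (10).

*Arbitrary methods.* By (8), the matrices unitarily similar to some $\Lambda+uu^T$ contain an open set of Hermitian matrices over the field of the data. Each of them differs by rank at most $\mu$ from a matrix unitarily similar to $L^*L$. The hypothesis therefore implies that an open set of Hermitian pairs can be carried unitarily into $\mathcal C_n$.

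Let $\beta=1$ for real data and $\beta=2$ for complex data. The conditions defining $\mathcal C_n$ involve only strictly lower triangular entries. So the Hermitian pairs in $\mathcal C_n$ have real codimension at least $\beta\operatorname{codim}\mathcal C_n$. The flag manifold has real dimension $\beta\Delta(n-1)$, and the first row follows.

*Algorithms of degree less than $p$.* Let $X$ and $Y$ be matrices of indeterminates, and let $e=(1,\dots,1)^T$. Let $R_0$ have columns $(Y-\lambda_iI)^{-1}e$, as in the classical pole assignment construction. This matrix is nonsingular, since for diagonal $Y$ it is a Cauchy matrix. We have $YR_0-R_0\Lambda=ee^T$. With $R=R_0Q^*$, Lemma 2.2 gives

$$\operatorname{rank}(R^{-1}YR-L^*L)\le\mu .$$

The entries of $R^{-1}XR$ are algebraically independent over $\mathbb C$. By the argument preceding Theorem 2.1, we may substitute them for the entries of $A^*A$. We obtain a matrix $K$, over a tower with steps of degree less than $p$, such that $K^{-1}R^{-1}XRK$ and $K^{-1}L^*LK$ have lower bandwidths $k$ and $l$. Thus $RK$ carries $(X,Y)$ into $\mathcal C_n$, and $\mathcal C_n$ is $p$-reachable.

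To pass from $n$ to $q$, set the indeterminates outside the leading $q\times q$ blocks equal to zero, one at a time. At each stage, extend the valuation belonging to that indeterminate to the tower. The residue fields again form a tower with steps of degree less than $p$. The flag specializes because the flag variety is projective, and the closed conditions defining $\mathcal C_n$ persist. We arrive at a flag $(V_j)$ for $(X'\oplus0,\,Y'\oplus0)$, where $X'$ and $Y'$ are generic of order $q$.

Let $V_j'$ be the intersection of $V_j$ with the span of $e_1,\dots,e_q$. Then $X'V_j'\subseteq V'_{j+k}$, and $Y'V_j'$ has dimension at most $\mu$ modulo $V'_{j+l}$. The dimension of $V'_j$ increases by at most one at each step. Removing repetitions therefore gives a complete flag with the same two properties. Hence $\mathcal C_q$ is $p$-reachable, and the second row follows from (5) and (10).

Finally, $\Delta(n-1)-\Delta(n-1-k)\le kn$ and $\Delta(q-2)-\Delta(q-1-k)\le(k-1)n$. Since $\Delta(x)\ge x^2/2$ for $x\ge0$, these give the upper bounds in (3) and (4). □

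Almost all intervals $[x,x+x^{1/10+\epsilon}]$ contain a prime [12], so we may take $n-q=o(\sqrt n)$ on a set of integers of density one. Together with the algorithm below, this gives $c_{\rm fin}\sim\sqrt{2(k-1)n}$ on that set, for complex data, fixed $k\ge2$, and bounded $\mu$.

## 3. Computational aspects.

In this section $X$ and $Y$ are arbitrary real symmetric or complex Hermitian matrices. For (2) we take $X=A^*A$ and $Y=L^*L$, and the operation counts exclude the cost of forming them. No genericity is assumed.

The first algorithm fixes the last columns of $K$ before the others. A backward sweep collects the resulting linear constraints. A forward block Lanczos sweep then completes the basis without violating them. Define

$$E(x)=\sum_{t\ge0}\max(x-tk,0).$$

**THEOREM 3.1.** *Let $\theta\in\{0,1\}$, $k\ge1$, and $l=n-1-c$ with $1\le c\le n-1$, and suppose that*

$$E(c)\le(1-\theta/k)\,l . \tag{11}$$

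*Then a unitary $K$ giving $X$ and $Y$ half-bandwidths $k$ and $l$ can be computed in $O(n^3)$ operations. For $\theta=1$ the algorithm is finite. For $\theta=0$ it requires, in addition, one eigendecomposition of $X$. Condition (11) holds whenever $c\le\sqrt{2(k-\theta)n}-2k$.*

*Proof.* Compute an orthonormal basis $w_1,\dots,w_n$ in which $X$ is diagonal if $\theta=0$ and tridiagonal if $\theta=1$. The spaces $W_i=\operatorname{span}(w_1,\dots,w_i)$ satisfy $XW_i\subseteq W_{i+\theta}$. For $0\le d\le n-1$, let

$$S_d=\operatorname{span}\{X^tw_i:\ i+tk\le d\}+\operatorname{span}\{X^tYw_i:\ i+l+tk\le d\}, \tag{12}$$

where $1\le i\le c$ and $t\ge0$. These spaces are nested, and $XS_{d-k}\subseteq S_d$.

We claim that $\dim S_d\le d$. The first span in (12) lies in $W_d$. For $d\ge c$ its dimension is at most $c+\theta(d-c)/k$, since $X^tw_i\in W_{i+\theta t}$ and

$$i+\theta t\le i+\theta(d-i)/k\le c+\theta(d-c)/k .$$

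For $d\le l$ the second span is zero, which proves the claim in that range. Now let $d=l+x$ with $1\le x\le c$. By (11) we have $c\le E(c)\le l$, so $d\ge c$. The second span has at most $E(x)$ generators, and

$$E(x)\le E(c)-(c-x)\le(1-\theta/k)(d-c).$$

Adding the two estimates proves the claim.

Next we choose orthonormal columns $v_1,\dots,v_n$ so that $V_j\perp S_{n-j}$. Suppose that $V_{j-1}$ is known. It is orthogonal to $S_{n-j}$ by nesting. If $j>k$, the vector $Xv_{j-k}$ is also orthogonal to $S_{n-j}$, because $XS_{n-j}\subseteq S_{n-j+k}$. If $j>k$ and $Xv_{j-k}\notin V_{j-1}$, obtain $v_j$ by orthonormalizing this vector against $V_{j-1}$. Otherwise take any unit vector orthogonal to $V_{j-1}+S_{n-j}$, a space of dimension at most $n-1$.

By construction, $XV_j\subseteq V_{j+k}$. For $i\le c$ we have $W_i\subseteq S_i$, and hence $V_{n-i}=W_i^\perp$. For $1\le j\le c$, the space $S_{n-j}$ contains $YW_{n-j-l}$. Therefore

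$$YV_j\subseteq W_{n-j-l}^\perp=V_{j+l},$$

and both bandwidths are as stated.

To compute (12), maintain one nested orthonormal basis. Each basis vector is multiplied by $X$ once, $k$ steps after it enters. The only other candidates are the $2c$ vectors $w_i$ and $Yw_i$. Thus each sweep uses $O(n)$ matrix-vector products and orthogonalizations. When a free choice of $v_j$ is needed, the bases of $V_{j-1}$ and $S_{n-j}$ together form an orthonormal system, which can be extended by one vector in $O(n^2)$ operations. The total cost is $O(n^3)$.

For the last assertion, put $\kappa=k-\theta$. If the sum defining $E(c)$ has $N$ nonzero terms, then

$$E(c)=N(c+k/2)-kN^2/2\le\frac{(c+k/2)^2}{2k}.$$

If $(c+2k)^2\le2\kappa n$, then

$$(c+k/2)^2\le2\kappa n-3kc-\tfrac{15}4k^2\le2\kappa(n-1-c),$$

and (11) follows. □

This proves the lower bounds in (3) and (4).

A band solver for (1) depends on the larger of the two bandwidths, so it is also of interest to make them equal. The usual Krylov process for two matrices starts from a unit vector $w_1$ and obtains $w_{2i}$ and $w_{2i+1}$ by orthonormalizing $Xw_i$ and $Yw_i$. After a breakdown it takes any new orthonormal vector. It achieves

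$$Xw_i,\ Yw_i\in W_{2i+1}, \tag{13}$$

and hence half-bandwidth at most $(n+1)/2$. Working from both ends improves the leading constant.

**THEOREM 3.2.** *A finite algorithm with $O(n^3)$ operations reduces any real symmetric or complex Hermitian pair, by one unitary similarity, to half-bandwidth $k=\lceil2(n+1)/5\rceil$.*

*Proof.* Put $s=n-2k$. If $s<0$, the process (13) suffices. Otherwise $5s\le n-4$ and $k\ge2s+2$. Compute $w_1,\dots,w_{2s+1}$ so that (13) holds for $i\le s$. Then choose the remaining vectors in the order

$$v_1,\dots,v_{s+1},\ w_{2s+2},\ v_{s+2},\ w_{2s+3},\ v_{s+3},\ \dots,\ w_{k+s},\ v_k .$$

Each new vector must be a unit vector orthogonal to its predecessors. Together with those predecessors it must satisfy

$$w_i^*Xv_j=w_i^*Yv_j=0\qquad\text{whenever } i+j\le k+s. \tag{14}$$

For $i\le s$, these equations follow from orthogonality and (13). The number of homogeneous linear conditions on the new vector is therefore bounded as follows.

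| New vector | Number of conditions at most |
|---|---|
| $v_j$, $j\le s$ | $(j-1)+(2s+1)+2(s+1)\le5s+2$ |
| $v_j$, $j>s$ | $(j-1)+(j+s)+2(k-j)=n-1$ |
| $w_i$, $i\ge2s+2$ | $(i-1)+(i-s-1)+2(k+s-i)=n-2$ |

Each bound is less than $n$, so every choice is possible.

Let $K=(v_1,\dots,v_k,w_{k+s},\dots,w_1)$. Two of the $v_j$ are never more than $k$ positions apart. The columns $v_j$ and $w_i$ are more than $k$ apart exactly when $i+j\le k+s$, which is covered by (14). If $w_i$ and $w_{i'}$ satisfy $i'-i>k$, then $i<s$ and $i'>2i+1$, which is covered by (13). Both matrices thus have half-bandwidth $k$.

The list of constraints for the $v_j$ changes by a bounded number of vectors from one choice to the next, and so does the list for the $w_i$. Updating a full QR factorization of each list costs $O(n^2)$ operations per choice. The last column of its unitary factor is the new vector. □

When both matrices vary, the parameter count in Theorem 2.4 becomes $2\Delta(n-1-k)\le\Delta(n-1)$; compare [2]. So no method can guarantee a common bandwidth below $(1-1/\sqrt2)n-1/2$.

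## 4. A numerical illustration.

Let $L$ be the first-difference operator, so that $\mu=1$, and take the prime order $n=1009$. Table 1 is obtained by evaluating (11) and the inequalities of Theorem 2.4. It involves no floating-point experiments.

TABLE 1
*Bounds on the number of outer diagonals that can be removed from $C$, for complex data.*

| Width $k$ of $B$ | $c_{\rm fin}$ | $c_{\rm all}$ |
|---|---|---|
| 1 | 0–2 | 43–46 |
| 2 | 42–46 | 60–64 |
| 3 | 60–64 | 73–79 |

The two intervals in each row are disjoint, while the finite interval for $k+1$ nearly coincides with the unrestricted interval for $k$. The first row, the last column, and all lower bounds also hold for real data.

The example in [11] has $n=16$ and a first-derivative regularization matrix. At that order, Theorem 2.3 shows that no finite bidiagonalization of $A$ can guarantee a width below 13 for the first-difference operator.

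## Conclusion.

For odd prime power orders, a flag form that a finite algorithm reaches on all Hermitian tuples can be reached from every starting vector. For complex data, fixed $k$, and bounded $\mu$, the resulting loss of $n-1$ parameters determines the best finite band reduction at these orders up to a bounded number of diagonals. One eigendecomposition recovers the loss. In the bidiagonal case proposed for regularized total least squares, the obstruction holds for real data and every $n\ge5$.

Three questions remain open. For $k\ge2$, we have not proved the sharp finite bound for real data, or for orders far from an odd prime power. The best common bandwidth for finite algorithms has only been located asymptotically between $(1-1/\sqrt2)n$ and $2n/5$. Finally, our algorithms have been analyzed only in exact arithmetic.
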